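# Distributed Bregman-Distance Min-Max Optimization without Averaging: Convergent Iterates and a Logarithm-Free Rate under Exact Cost Values

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of the largest of $m$ private convex costs over a time-varying directed network. Srivastava, Nedić and Stipanović proved almost sure convergence of a Bregman penalty method for this problem. They required doubly stochastic weights, uniform connectivity, exact cost values, and a Bregman distance that is convex in its second argument. We give an algorithm, based on randomized elections, that needs none of these four conditions. We assume bounded subgradients and independent unbiased oracle replies, with bounded variance for subgradients and sub-Gaussian errors for values. All agents then converge with probability 1 to a common optimal point, provided that the links occurring infinitely often form a strongly connected graph. If information crosses the network in $\Delta$ rounds, cost values are exact, and the algorithm is tuned with known bounds on the problem data, the same iterates have expected error $O(\sqrt{\Delta/k})$ after $k$ rounds. This bound has no logarithmic factor and no further dependence on $m$. Noise in the values adds a term of order $\sqrt{(\ln m+\ln\ln k)/k}$. For a compact feasible set and a continuously differentiable distance generator, noise in the additive constants of the costs adds only a term of order $\sqrt{\ln m/k}$, and we show that this term is unavoidable.

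## 1 Introduction

A network that wants to protect its worst-off member has to minimize the maximum of the local costs rather than their sum. Srivastava, Nedić and Stipanović [22], extending their Euclidean method [21], did so by combining an exact penalty, weighted averaging and Bregman subgradient steps. Their main result [22, Theorem 3] concerns bounded subgradients, unbiased subgradient noise, and step sizes that are square-summable but not summable. It shows that, with probability 1, all agents converge to a common optimal point and learn the optimal value. It also requires doubly stochastic weights, strong connectivity over consecutive windows of $Q$ rounds, exact cost values, and convexity of the Bregman distance in its second argument. Error bounds, and their dependence on the number $m$ of agents, were left open.

Later work has treated these issues separately. Epigraph reformulations allow unbalanced graphs [23], and the exchange of cutting planes allows very weak connectivity when the oracles are exact [2]. For smooth sums, mixing in the dual space replaces convexity in the second argument by a regularity condition on the Hessian of the generator [17]. A related min-max problem is solved by duality in [14], and smooth nonconvex costs on a fixed undirected graph are studied in [10]. Sampled cost values are handled by centralized saddle-point methods [12] and by the server-based method of [9]. The closest rate result is that of Bai et al. [1], who obtain an error of order $\sqrt{\ln m/k}$ for each agent with consensus-based methods.

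Convergence of the iterates and the rate $1/\sqrt k$ are not easy to obtain together. Convergence proofs normally use square-summable steps (see, for example, [20]). We show in Proposition 1 that, for every such choice, the worst-case error of the method in [22] fails even to be $O(\sqrt{\ln k/k})$. The usual bounds for larger steps control the objective value, but they do not stop the estimates from wandering along the optimal set. To our knowledge, no earlier method for this problem has been shown to have both convergent iterates and the rate $1/\sqrt k$ under subgradient noise.

We prove the following for convex costs with subgradients bounded by $C$ and for independent oracle calls. The subgradient errors have mean zero and second moment at most $\nu^2$. The value errors are sub-Gaussian with variance proxy $\sigma^2$, so that the setting of [22] is $\sigma=0$.

- **Convergence (Theorem 2).** The conclusions of [22, Theorem 3] hold for a new algorithm that needs none of the four requirements above and no knowledge of $C$, $\nu$ or $\sigma$. It suffices that the links occurring infinitely often form a strongly connected graph. For this class of problems, that condition is also necessary (Proposition 2).
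- **Rate (Theorem 3).** Suppose that information crosses the network in $\Delta$ rounds and that the initial Bregman distance to some solution is at most $R^2$. When tuned with $C,\nu,\sigma,R$, the algorithm still converges, and its expected error after $k$ rounds is at most an absolute constant times
$$\frac{CR\sqrt\Delta+\nu R+\sigma\sqrt{\ln(3m)+2\ln\ln(k+2)}}{\sqrt k}.$$
In the setting of [22] we have $\Delta\le mQ$, and the error is $O((CR\sqrt{mQ}+\nu R)/\sqrt k)$. The order $1/\sqrt k$ cannot be improved in a dimension-free bound, even for one agent [13].
- **Sampled offsets (Theorem 4).** Additive constants in the costs are irrelevant to a sum, but they affect the solution of a min-max problem. Suppose that they are sampled with sub-Gaussian noise of level $\tau$, that the feasible set is compact with Bregman diameter at most $R^2$, and that the generator is continuously differentiable. The tuned algorithm then still converges, and its bound increases only by a term of order $\tau\sqrt{\ln(3m)/k}$, with no iterated logarithm. Proposition 3 gives a matching lower bound for this term when $m\ge2$.

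The algorithm first estimates a level slightly above the optimal value. It then runs a primal-dual iteration in which the network may abstain from moving when no agent has accumulated an excess over that level. Abstention makes the accumulated noise summable, even though the step sizes are not square-summable.

Several ingredients are known. Steps aimed at a target level go back to Polyak [16]. Sampling a constraint from exponential weights is used in [3], and perturbed leaders in [7]. Giving one expert a large prior weight appears in [5]. Flooding in dynamic networks [8], the use of minima of exponential variables in gossip [11], and mini-batching against latency [4] are standard. The new parts are the guarded iteration with its descent relation (Lemma 6) and the stability result for offsets (Lemma 7).

Our results concern a new algorithm, not the iteration of [22]. It uses agent labels and a common starting point, and its messages carry $m$ bits in addition to $O(n)$ numbers, where $n$ is the dimension. We do not claim that the factor $\sqrt\Delta$ is optimal. For sums in Euclidean geometry the network enters only through a term of order $1/k$ [19]. Nor do we prove that the iterated logarithm multiplying $\sigma$ is needed, although a similar factor is known in sequential testing and model selection [6, 15].

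Section 2 states the problem. Section 3 develops the algorithm and proves its convergence and rate. Section 4 treats sampled offsets, Section 5 gives lower bounds, and Section 6 concludes.

**Notation:** The space $\mathbb R^n$ carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We write $u_+=\max\{u,0\}$. A random variable $\zeta$ is *sub-Gaussian with variance proxy* $s^2$ if $\mathbb E e^{\lambda\zeta}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. Such a variable has mean zero.

## 2 Problem Formulation

The agents form the set $V=\{1,\dots,m\}$. Agent $i$ has a convex cost $f_i:\mathbb R^n\to\mathbb R$, and all agents know $m$ and a closed convex set $X$. They want to solve
$$\min_{x\in X}f(x),\qquad f(x)=\max_{i\in V}f_i(x).\tag{1}$$
The optimal set $X^*$ is assumed nonempty, and $\eta^*$ denotes the optimal value.

In round $k$, each agent may make one oracle call and then broadcast one message. A *value call* at $x\in X$ returns an estimate of $f_i(x)$, and a *subgradient call* returns an estimate of a subgradient of $f_i$ at $x$. Agent $i$ hears agent $l$ if $(i,l)\in E(k)$. The sequence of edge sets $E(k)$ is fixed but unknown to the agents.

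Let $\omega:X\to\mathbb R$ be continuous and convex. Suppose that it is differentiable on a set $X^\circ\subseteq X$ containing the common starting point $x_0$. For $y\in X$ and $x\in X^\circ$, define
$$B(y,x)=\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle,\qquad P(x,d)=\operatorname*{argmin}_{y\in X}\{\langle d,y\rangle+B(y,x)\}.$$
Throughout the paper we require that

- (B1) $B(y,x)\ge\frac12\|y-x\|^2$;
- (B2) $P(x,d)\in X^\circ$ for all $x\in X^\circ$ and all $d$;
- (B3) $B(x,x_t)\to0$ whenever points $x_t\in X^\circ$ converge to $x\in X$.

After scaling, every continuously differentiable strongly convex $\omega$ qualifies, with $X^\circ=X$. So does the entropy on the simplex. Property (B3) is also used in the proof of [22, Theorem 3]. The optimality condition for $P$ gives the standard inequality [12, Lemma 2.1]
$$B(y,P(x,d))\le B(y,x)+\langle d,y-x\rangle+\tfrac12\|d\|_*^2\qquad\text{for all }y\in X.\tag{2}$$

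## 3 Election Approach

### 3.1 Elections

The agents communicate only through a sequence of numbered *elections*. In an election, each agent enters a *ballot*, which consists of a real score, its label and possibly a point of $X^\circ$. The ballot with the highest score wins, with ties broken by label.

Each agent keeps the best ballot it has seen and the set of agents whose ballots it has accounted for. It broadcasts both. On hearing a message from the same election, it keeps the better ballot and takes the union of the sets. When its set equals $V$, it knows the winner and moves to the next election.

A message also carries the number of the sender's current election and the winner of the preceding one. An agent that hears a higher number reads off the winner and moves on.

### 3.2 Level-Based Algorithm

The algorithm works in stages $j=1,2,\dots$. Its inputs are a number $r>0$, numbers $C_j>0$ and integer batch sizes $b_j\ge1$. Stage $j$ uses
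$$T_j=4^j,\quad L_j=\ln(3mj^2),\quad \epsilon_j=\frac{C_jr}{2^j},\quad \alpha_j=\frac{r}{2^jC_j},\quad \beta_j=\frac r{jC_j},\quad \theta_j=\frac{L_j}{T_j\epsilon_j}.$$
We drop the index $j$ when the stage is clear. Note that
$$\alpha T\epsilon=r^2,\qquad \alpha C_j^2=\epsilon,\qquad T\epsilon^2=C_j^2r^2.\tag{3}$$

**Proposals.** Given $x\in X^\circ$ and $\gamma>0$, agent $i$ makes $b$ subgradient calls, all at $x$, with replies $\hat g_1,\dots,\hat g_b$. It computes
$$u_0=x,\qquad u_s=P(u_{s-1},\gamma\hat g_s/b)\quad(1\le s\le b),\qquad S_i(x,\gamma)=u_b.$$
We take $b$ small steps because, in a general norm, averaging the replies need not divide their variance by $b$.

**Runs.** A *run* has a starting point $x_1$, a weight $w\ge0$ and a level $\ell$. Each agent sets $Z_0^i=0$. For $t=1,\dots,T$:

1. Agent $i$ averages $b$ value calls at $x_t$ to get $v_t^i$, and sets $Z_t^i=Z_{t-1}^i+v_t^i-\ell$.
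2. It enters a ballot with point $S_i(x_t,\alpha)$ and score $\theta Z_t^i+\Gamma_t^i$.
3. If $w>0$, there is also an *abstention ballot* with point $x_t$ and score $\ln w+\Gamma_t^0$. Agent 1 draws it and enters the better of its two ballots.
4. The point on the winning ballot becomes $x_{t+1}$.

Here the $\Gamma_t^i$ are independent standard Gumbel variables. Let $I_t$ denote the winner, with $I_t=0$ for abstention. By the Gumbel-max identity, given the values, agent $i$ wins with probability
$$p_i=\frac{e^{\theta Z_t^i}}{w+\sum_{l\in V}e^{\theta Z_t^l}}.\tag{4}$$
No agent has to compute the denominator.

**Stages.** Put $a_1=x_0$. Stage $j$ has three parts.

- *Level search.* Perform a run from $x_0$ with $w=0$ and $\ell=0$. Find $\max_iZ_T^i$ by one more election, and set $\ell_j=T^{-1}\max_iZ_T^i+12\epsilon_j$.
- *Anchor step.* Agent $i$ enters a ballot with point $S_i(a_j,\beta_j)$. Its score is the average of $T_jb_j$ value calls at $a_j$. Call the winning point $x_{j,1}$.
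- *Guarded run.* Perform a run from $x_{j,1}$ with $w=e^{L_j}$ and $\ell=\ell_j$, producing points $x_{j,t}$. Set
$$y_j=\frac1{T_j}\sum_{t=1}^{T_j}x_{j,t},\qquad a_{j+1}=x_{j,T_j+1}.$$

The estimates of agent $i$ after $k$ rounds are $x_k^i=y_j$ and $\eta_k^i=\ell_j$, where $j$ is the last stage it has completed. Before the first stage is completed, we set $x_k^i=y_0=x_0$ and $\eta_k^i=0$.

### 3.3 Assumptions

**Assumption 1** *The graph on $V$ formed by the edges that belong to infinitely many sets $E(k)$ is strongly connected.*

For rates we need a quantitative version. The network has *flooding time* $\Delta\ge1$ if, within any $\Delta$ consecutive rounds, every agent is joined to every other by a time-respecting path. Such a path uses at most one edge per round and may wait at its nodes.

Under the connectivity assumption of [22] one can take $\Delta=mQ$. Indeed, any $mQ$ consecutive rounds contain $m-1$ complete windows, and each window enlarges the set of agents reached, unless that set is already $V$.

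**Assumption 2** *Every call uses fresh independent randomness, and for all $i\in V$ and $x\in X$:*

*(a) every subgradient of $f_i$ at $x$ has dual norm at most $C$, where $C>0$;*

*(b) a subgradient call returns $g+e$, where $g\in\partial f_i(x)$, $\mathbb Ee=0$ and $\mathbb E\|e\|_*^2\le\nu^2$;*

*(c) a value call returns $f_i(x)+\zeta$, where $\zeta$ is sub-Gaussian with variance proxy $\sigma^2$.*

We call stage $j$ *admissible* if
$$C_j\ge C,\qquad b_j\ge\frac{\nu^2}{C_j^2},\qquad b_j\ge\frac{\sigma^2L_j}{C_j^2r^2}.\tag{5}$$

### 3.4 Algorithm Convergence

We use the following form of the theorem of Robbins and Siegmund [18].

**Theorem 1.** *Let $Y_t,A_t,D_t$ be nonnegative random variables adapted to a filtration $\mathcal F_t$. Suppose that $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t-A_t+D_t$ and $\sum_tD_t<\infty$ with probability 1. Then, with probability 1, $Y_t$ converges to a finite limit and $\sum_tA_t<\infty$.*

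The first lemma separates the network from the rest of the analysis.

**Lemma 1.** *Under Assumption 1, every agent learns the winner of every election in finite time. If the flooding time is $\Delta$, this takes at most $\Delta$ rounds after the last ballot is entered.*

*Proof.* The ballot an agent holds is at least as good as the ballot of every agent in its set, so a full set identifies the winner. No agent leaves an election before all agents have entered ballots in it. Hence election numbers differ by at most one.

Suppose that all ballots have been entered, and follow a time-respecting path starting at agent $l$. By induction along the path, each agent on it either has $l$ in its set or knows the winner. Once paths from all agents have reached $i$, agent $i$ therefore knows the winner. Such paths exist under Assumption 1, and they take at most $\Delta$ rounds if the flooding time is $\Delta$. □

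Thus all agents compute the same points, and the network affects only when they learn them. Assumption 2 is in force in Lemmas 2, 4, 5 and 6.

**Lemma 2.** *In an admissible stage $j$, for all $x\in X^\circ$, $z\in X$ and $\gamma>0$,*
$$\mathbb EB(z,S_i(x,\gamma))\le B(z,x)-\gamma\,(f_i(x)-f_i(z))+6\gamma^2C_j^2.$$

*Proof.* Each reply $\hat g_s$ is independent of $u_{s-1}$, has mean $g\in\partial f_i(x)$, and satisfies $\mathbb E\|\hat g_s\|_*^2\le M^2$ with $M=C+\nu$. Put $\rho=\max_{s\le b}(\mathbb E\|u_s-x\|^2)^{1/2}$. This is finite, because (2) and (B1) give $\|P(u,d)-u\|\le\|d\|_*$.

Sum (2) over the first $s\le b$ steps and use $\mathbb E\langle g,x-u_{s'}\rangle\le C\rho$ for each $s'$. We obtain
$$\mathbb EB(z,u_s)\le B(z,x)+\frac{\gamma s}{b}\langle g,z-x\rangle+\gamma C\rho+\frac{\gamma^2M^2}{2b}.\tag{6}$$
Taking $z=x$ and using (B1) gives $\rho^2\le2\gamma C\rho+\gamma^2M^2/b$, so $\rho\le2\gamma C+\gamma M/\sqrt b$. By (5), $M/\sqrt b\le2C_j$, and hence $\rho\le4\gamma C_j$.

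The last two terms in (6) therefore sum to at most $6\gamma^2C_j^2$. Take $s=b$ and use $\langle g,z-x\rangle\le f_i(z)-f_i(x)$. □

An election favors agents whose value errors happen to be positive. Part (a) of the next lemma bounds this bias by a multiple of the probability of *not* abstaining.

**Lemma 3.** *Let $\zeta^1,\dots,\zeta^m$ be sub-Gaussian with variance proxy $s^2$.*

*(a) Let $w\ge0$, $\theta>0$ and $U_i>0$, and put $p_i=U_ie^{\theta\zeta^i}/(w+\sum_lU_le^{\theta\zeta^l})$. Then $\mathbb E\sum_ip_i(\zeta^i-2\theta s^2)\le0$.*

*(b) If $s^2\le\epsilon^2/L_j$ for some $\epsilon>0$, then $\Xi=\max_i|\zeta^i|$ satisfies $\mathbb E(\Xi-2\epsilon)_+\le\epsilon/j^2$ and $\mathbb E\Xi\le3\epsilon$.*

*Proof.* (a) The function
$$H(\lambda)=\ln\Big(w+\sum_iU_i\exp\big(\theta\zeta^i+\lambda\theta(\zeta^i-2\theta s^2)\big)\Big)$$
is convex, so
$$\theta\sum_ip_i(\zeta^i-2\theta s^2)=H'(0)\le H(1)-H(0).$$
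Concavity of the logarithm and $\mathbb Ee^{2\theta\zeta^i}\le e^{2\theta^2s^2}$ give $\mathbb EH(1)\le\ln(w+\sum_iU_i)$. Since $H(0)$ is convex in the mean-zero vector $\zeta$, we also have $\mathbb EH(0)\ge\ln(w+\sum_iU_i)$.

(b) Use $u_+\le e^{\lambda u}/\lambda$ with $\lambda=2L_j/\epsilon$, and sum over the agents and both signs. This gives
$$\mathbb E(\Xi-2\epsilon)_+\le\frac{2me^{-2L_j}}{\lambda}\le\frac{\epsilon}{j^2}.$$
The second bound follows. □

For a run, write $\zeta_t^i=v_t^i-f_i(x_t)$. In an admissible stage, (3) and (5) show that this error is conditionally sub-Gaussian with variance proxy
$$\sigma^2/b\le T\epsilon^2/L=\epsilon/\theta.\tag{7}$$
By successive conditioning, $T^{-1}\sum_t\zeta_t^i$ has variance proxy $\epsilon^2/L$. So Lemma 3(b) applies to $\Xi=\max_i|T^{-1}\sum_t\zeta_t^i|$. Convexity of the costs gives
$$f\Big(\frac1T\sum_{t=1}^Tx_t\Big)\le\ell+\frac1T\max_iZ_T^i+\Xi.\tag{8}$$
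We follow a run by means of the potential
$$\Psi_t=\theta^{-1}\ln\Big(w+\sum_ie^{\theta Z_t^i}\Big),$$
and let $\mathcal F_t$ denote the information generated up to the end of step $t$.

**Lemma 4.** *For a run in an admissible stage, any $z\in X$ and $1\le t\le T$,*
$$\mathbb E[B(z,x_{t+1})+\alpha\Psi_t\mid\mathcal F_{t-1}]\le B(z,x_t)+\alpha\Psi_{t-1}+\alpha\,(f(z)+8\epsilon-\ell)\,\mathbb P(I_t\ne0\mid\mathcal F_{t-1}).$$

*Proof.* The potential is a convex function of the vector $Z$, and its gradient at $Z_t$ is given by (4). Hence
$$\Psi_t-\Psi_{t-1}\le\sum_ip_i\,(f_i(x_t)+\zeta_t^i-\ell).$$
Given $\mathcal F_{t-1}$, the proposals are independent of the values and of the Gumbel variables. Abstention leaves the point unchanged. Thus Lemma 2, together with $f_i(z)\le f(z)$ and $\alpha C_j^2=\epsilon$, gives
$$\mathbb E[B(z,x_{t+1})\mid\mathcal F_{t-1},\zeta_t]\le B(z,x_t)+\alpha\sum_ip_i\,(f(z)-f_i(x_t)+6\epsilon).$$
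Add $\alpha$ times the first inequality to the second. The terms $f_i(x_t)$ cancel, leaving the increment
$$\alpha\sum_ip_i\,(f(z)+6\epsilon-\ell+\zeta_t^i).$$
Apply Lemma 3(a) with $U_i=\exp(\theta(Z_{t-1}^i+f_i(x_t)-\ell))$. By (7), it allows us to replace $\zeta_t^i$ by $2\epsilon$ in conditional expectation. Finally, $\mathbb E[\sum_ip_i\mid\mathcal F_{t-1}]=\mathbb P(I_t\ne0\mid\mathcal F_{t-1})$. □

We next show that the level is close to $\eta^*$ and rarely too low. Put
$$d_j=(\eta^*+10\epsilon_j-\ell_j)_+.$$

**Lemma 5.** *If stage $j$ is admissible, then for every $z\in X$,*
$$\mathbb E\ell_j\le f(z)+\big(21+B(z,x_0)/r^2\big)\epsilon_j,\qquad \mathbb Ed_j\le\epsilon_j/j^2.$$

*Proof.* In the level search there is no abstention and $\ell=0$. Summing Lemma 4 over $t$ gives
$$\alpha\,\mathbb E\Psi_T\le B(z,x_0)+\alpha\theta^{-1}\ln m+\alpha T(f(z)+8\epsilon).$$
Divide by $\alpha T=r^2/\epsilon$, and use $\max_iZ_T^i\le\Psi_T$ and $\ln m\le\theta T\epsilon$. This proves the first bound.

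By (8), $\eta^*\le\ell_j-12\epsilon+\Xi$. Hence $d_j\le(\Xi-2\epsilon)_+$, and Lemma 3(b) proves the second bound. □

The level searches restart from $x_0$ and use their own randomness. We may therefore reveal all the levels at the outset, and then follow the anchor steps and guarded runs in order. Write $\mathbb E_-$ for expectation conditional on all the levels and on all preceding steps of this sequence.

For $z\in X$ and $0\le t\le T_j$, define
$$Y_{j,-1}(z)=B(z,a_j),\qquad Y_{j,t}(z)=B(z,x_{j,t+1})+\Phi_{j,t},$$
where
$$\Phi_{j,t}=\frac{\alpha_j}{\theta_j}\ln\Big(1+e^{-L_j}\sum_ie^{\theta_jZ_t^i}\Big)\ge0$$
is computed from the guarded run of stage $j$. Since $\Phi_{j,T_j}\ge0$,
$$Y_{j+1,-1}(z)\le Y_{j,T_j}(z).\tag{9}$$

**Lemma 6.** *Let stage $j$ be admissible and let $z\in X$. Then:*

*(a) $\Phi_{j,0}\le r^2/j^2$, and*
$$\mathbb E_-Y_{j,0}(z)\le Y_{j,-1}(z)-\beta_j(f(a_j)-f(z))+10r^2/j^2.$$

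*(b) If $f(z)\le\eta^*+2\epsilon_j$, then*
$$\mathbb E_-Y_{j,t}(z)\le Y_{j,t-1}(z)+\alpha_jd_j\qquad(1\le t\le T_j).$$
*Moreover, $\mathbb E[\alpha_jT_jd_j]\le r^2/j^2$.*

*(c) $\mathbb Ef(y_j)\le\mathbb E\ell_j+\big(4+\mathbb EY_{j,T_j}(z)/r^2\big)\epsilon_j$.*

*Proof.* (a) By (3), $\alpha/\theta=r^2/L$. Therefore $\Phi_{j,0}\le(r^2/L)\,me^{-L}\le r^2/j^2$.

The errors of the scores in the anchor step have variance proxy $\epsilon^2/L$. Let $\Xi$ be their largest absolute value and $I$ the winner. Then $f_I(a_j)$ is at least the winning score minus $\Xi$. The winning score is at least the score of an agent attaining $f(a_j)$, whose mean is $f(a_j)$. By Lemma 3(b),
$$\mathbb E_-f_I(a_j)\ge f(a_j)-3\epsilon.$$
The proposals are independent of the scores, so Lemma 2 gives
$$\mathbb E_-B(z,x_{j,1})\le B(z,a_j)-\beta_j(f(a_j)-f(z))+3\beta_j\epsilon_j+6\beta_j^2C_j^2.$$
The last two terms equal $3r^2/(j2^j)$ and $6r^2/j^2$. Adding the bound on $\Phi_{j,0}$ proves (a).

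(b) In the guarded run, $\Phi_{j,t}=\alpha(\Psi_t-L/\theta)$, and $f(z)+8\epsilon-\ell_j\le d_j$. The first claim therefore follows from Lemma 4. The second follows from Lemma 5 and (3).

(c) We have $Y_{j,T}(z)\ge\Phi_{j,T}\ge\alpha(\max_iZ_T^i-T\epsilon)$. Hence
$$T^{-1}\max_iZ_T^i\le\big(1+Y_{j,T}(z)/r^2\big)\epsilon.$$
Insert this in (8) and use $\mathbb E\Xi\le3\epsilon$. □

We can now prove convergence.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that all but finitely many stages are admissible and that $C_j=O(\ln(j+2))$. Then, with probability 1:*

*(a) the estimates $x_k^i$ of all agents converge to a common random point of $X^*$;*

*(b) the estimates $\eta_k^i$ of all agents converge to $\eta^*$.*

*In particular, this holds for $r=1$, $C_j=\ln(j+2)$ and $b_j=j$, whatever the values of $C$, $\nu$ and $\sigma$.*

*Proof.* By Lemma 1, it suffices to prove that $y_j$ converges to a point of $X^*$ and that $\ell_j\to\eta^*$.

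Fix $z\in X^*$ and order the pairs $(j,t)$ lexicographically, starting at a stage from which all stages are admissible. The error terms in Lemma 6(a) and (b) sum to
$$\sum_j\big(10r^2/j^2+\alpha_jT_jd_j\big),$$
which has finite expectation. By (9) and Theorem 1, with probability 1,
$$Y_{j,t}(z)\ \text{converges},\qquad\sum_j\beta_j(f(a_j)-\eta^*)<\infty.\tag{10}$$

The function $z\mapsto Y_{j,t}(z)-\omega(z)$ is affine. Apply (10) to finitely many points of $X^*$ whose affine hull contains $X^*$. It follows that, on a single event of probability 1, $Y_{j,t}(z)$ converges for every $z\in X^*$. We work on this event.

By (B1), the sequence $a_j$ is bounded. Since $\sum_j\beta_j=\infty$, relation (10) gives $\liminf_jf(a_j)=\eta^*$. Hence a subsequence of $a_j$ converges to some $\bar x\in X^*$. Along this subsequence, (B3) gives $Y_{j,-1}(\bar x)=B(\bar x,a_j)\to0$. The whole sequence $Y_{j,t}(\bar x)$ converges, so its limit is zero. Therefore
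$$\tfrac12\|y_j-\bar x\|^2\le\max_{1\le t\le T_j}\tfrac12\|x_{j,t}-\bar x\|^2\le\max_{0\le t<T_j}Y_{j,t}(\bar x)\longrightarrow0.$$
This proves (a).

For (b), Lemma 5 gives
$$\mathbb E|\ell_j-\eta^*|\le\mathbb E(\ell_j-\eta^*)+2\,\mathbb Ed_j=O(\epsilon_j).$$
Since $\sum_j\epsilon_j<\infty$, we have $\ell_j\to\eta^*$ with probability 1.

The parameters in the last assertion satisfy (5) for all large $j$. □

The sets of labels in the messages can be omitted when the flooding time is finite. If $\Delta$ is known, each election can simply be closed after $\Delta$ rounds. If it is unknown, the elections of stage $j$ can be closed after $j$ rounds. They are then exact from stage $\Delta$ on, the first exact anchor step gives all agents the same point, and the proof of Theorem 2 applies from the following stage.

### 3.5 Convergence Rate

The next bound controls the errors of all agents at all future times at once. The tuning does not involve $\Delta$.

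**Theorem 3.** *Let Assumption 2 hold and let the network have flooding time $\Delta$. Suppose that $B(x^*,x_0)\le R^2$ for some $x^*\in X^*$ and $R>0$. Choose*
$$r=R,\qquad C_j=C,\qquad b_j=1+\Big\lfloor\frac{\nu^2}{C^2}+\frac{\sigma^2L_j}{C^2R^2}\Big\rfloor.$$
*Then the conclusions of Theorem 2 hold. Moreover, for an absolute constant $\kappa$ and every $k\ge1$,*
$$\mathbb E\Big[\sup_{k'\ge k}\max_{i\in V}\big(f(x_{k'}^i)-\eta^*\big)\Big]\le\kappa\,\frac{CR\sqrt\Delta+\nu R+\sigma\sqrt{\ln(3m)+2\ln\ln(k+2)}}{\sqrt k}.\tag{11}$$

*Proof.* A finite flooding time implies Assumption 1, and every stage is admissible. So Theorem 2 applies.

Taking expectations in Lemma 6(a) and (b), and using (9), gives
$$\mathbb EY_{j,T_j}(x^*)\le R^2+11R^2\sum_{l\ge1}l^{-2}\le20R^2.$$
Lemma 5 gives $\mathbb E\ell_j\le\eta^*+22\epsilon_j$. By Lemma 6(c),
$$\mathbb Ef(y_j)-\eta^*\le46\,CR\,2^{-j}.\tag{12}$$
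This also holds for $j=0$, since $f(x_0)-\eta^*\le C\|x_0-x^*\|\le\sqrt2\,CR$.

It remains to count rounds. Stage $j$ has $2T_j+2$ elections and at most $7T_jb_j$ calls per agent. (This count leaves room for $T_jb_j$ extra calls in Section 4.) By Lemma 1, the stage adds at most $7T_j(b_j+\Delta)$ rounds. Since $b_j$ is nondecreasing, all agents complete stage $J$ within
$$K_J=10\cdot4^J(b_J+\Delta)$$
rounds. Put $K_0=0$, and let $J$ be the largest index with $K_J\le k$.

From round $k$ on, every estimate is some $y_j$ with $j\ge J$. Bounding the supremum by a sum and using (12), we see that the left side of (11) is at most $92\,CR\,2^{-J}$. From $k<K_{J+1}$ we get
$$CR\,2^{-J}\le CR\sqrt{\frac{40(b_{J+1}+\Delta)}k}\le\sqrt{\frac{40\,(2C^2R^2\Delta+\nu^2R^2+\sigma^2L_{J+1})}k}.$$
Finally, $J+1\le\ln(k+2)$. This is clear for $J=0$, and otherwise it follows from $k\ge20\cdot4^J$. Hence $L_{J+1}\le\ln(3m)+2\ln\ln(k+2)$, which proves (11). □

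The iterated logarithm is used only to make the iterates converge. If convergence is not required, one can keep only the level search, replace $L_j$ by $L_1$, and report the average point of that run. By (8) and the proof of Lemma 5, this point has expected error at most $13\epsilon_j$. The same count of rounds then gives (11) without the term $2\ln\ln(k+2)$.

## 4 Costs with Sampled Offsets

Suppose now that $f_i=h_i+c_i$, where the constant $c_i$ is unknown even to agent $i$. A value call returns $h_i(x)$ plus an error as in Assumption 2(c). An *offset call* returns $c_i$ plus a fresh independent error that is sub-Gaussian with variance proxy $\tau^2$.

For example, let $f_i(x)=\mathbb EF_i(x,\xi)$, and suppose that one sample $\xi$ can be evaluated at two points. We may then take $c_i=f_i(x_0)$ and $h_i=f_i-c_i$. In this case $\sigma$ measures only the noise in the increments $F_i(x,\xi)-F_i(x_0,\xi)$.

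Treating the offset errors as value errors in Theorem 3 would multiply $\tau$ by an iterated logarithm. We show that this can be avoided.

### 4.1 Modified Algorithm

Take $r=R$, $C_j=C$ and
$$b_j=1+\Big\lfloor\frac{\nu^2}{C^2}+\frac{\sigma^2L_j+\tau^2\ln(3m)}{C^2R^2}\Big\rfloor.\tag{13}$$
At the start of stage $j$, agent $i$ averages $T_jb_j$ fresh offset calls and obtains $c_i+\delta_j^i$. It adds this number to every value reply in that stage. Nothing else changes.

Given the offset errors, stage $j$ is an admissible stage for the costs $f_i+\delta_j^i$. For compact $X$, define
$$f^j(x)=\max_i\,(f_i(x)+\delta_j^i),\qquad\eta(\delta)=\min_{x\in X}\max_i\,(f_i(x)+\delta^i).$$
The function $\eta$ is convex and 1-Lipschitz for $\|\cdot\|_\infty$, with $\eta(0)=\eta^*$.

By (13), $\delta_j^i$ has variance proxy $\epsilon_j^2/L_1$. Lemma 3(b) and the sub-Gaussian tail bound give
$$\mathbb E\|\delta_j\|_\infty\le3\epsilon_j,\qquad\mathbb P(\|\delta_j\|_\infty\ge u\epsilon_j)\le2me^{-u^2/2}\quad(u\ge0).\tag{14}$$

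### 4.2 Algorithm Convergence

The ratios $\|\delta_j\|_\infty/\epsilon_j$ may be unbounded with probability 1. A solution $x^*$ of (1) may therefore violate the condition of Lemma 6(b), for the perturbed costs, in infinitely many stages. The next lemma replaces $x^*$ by nearby points that satisfy the condition and whose distances from $x^*$ are summable.

**Lemma 7.** *Let $X$ be compact, let $x^*\in X^*$, and let (14) hold with $\epsilon_j=CR2^{-j}$. There are points $z_j\in X$, depending only on $\delta_j$, such that*
$$f^j(z_j)\le\eta(\delta_j)+2\epsilon_j,\qquad\mathbb E\sum_j\|z_j-x^*\|<\infty.$$

*Proof.* Extend the definition $\epsilon_j=CR2^{-j}$ to all integers $j$. Fix $q\in\mathbb Z^m$ and put
$$\psi_j=\frac{\eta(\epsilon_jq)-\eta^*}{\epsilon_j}.$$
By convexity of $\eta$, the sequence $\psi_j$ is nonincreasing. Also $|\psi_j|\le\|q\|_\infty$.

Let $D_j(q)$ be the distance from $x^*$ to the nonempty compact set
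$$X_j(q)=\Big\{x\in X:\ \max_i\,(f_i(x)+\epsilon_jq^i)\le\eta(\epsilon_jq)+\epsilon_j\Big\}.$$
For an integer $l\ge0$, let $u$ attain the minimum defining $\eta(\epsilon_{j-l}q)$, and put $z=(1-2^{-l})x^*+2^{-l}u$. For every $i$, convexity gives
$$f_i(z)+\epsilon_jq^i\le(1-2^{-l})\eta^*+2^{-l}\eta(\epsilon_{j-l}q)=\eta(\epsilon_jq)+\epsilon_j(\psi_{j-l}-\psi_j).$$
Thus $D_j(q)\le2^{-l}\operatorname{diam}X$ whenever $\psi_{j-l}-\psi_j\le1$.

If this condition holds for all $l$, then $D_j(q)=0$. Otherwise it first fails at some $l\ge1$, and then
$$D_j(q)\le2^{1-l}\operatorname{diam}X\le2^{1-l}(\psi_{j-l}-\psi_j)\operatorname{diam}X.$$
In both cases,
$$D_j(q)\le\operatorname{diam}X\sum_{l\ge1}2^{1-l}(\psi_{j-l}-\psi_j).$$
For fixed $l$, the sum of $\psi_{j-l}-\psi_j$ over $j\ge1$ telescopes and is at most $2l\|q\|_\infty$. Consequently,
$$\sum_{j\ge1}D_j(q)\le8\|q\|_\infty\operatorname{diam}X.\tag{15}$$

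Now round each coordinate of $\delta_j/\epsilon_j$ to a nearest integer, obtaining $q_j\in\mathbb Z^m$. Let $z_j$ be a point of $X_j(q_j)$ nearest to $x^*$. Since $\|\delta_j-\epsilon_jq_j\|_\infty\le\epsilon_j/2$, we have $f^j(z_j)\le\eta(\delta_j)+2\epsilon_j$.

For $q\ne0$, relation (14) gives
$$\mathbb P(q_j=q)\le\pi(q):=2m\exp\big(-(\|q\|_\infty-\tfrac12)^2/2\big),$$
a bound that does not depend on $j$. Since $D_j(0)=0$, relation (15) yields
$$\mathbb E\sum_j\|z_j-x^*\|\le\sum_{q\ne0}\pi(q)\sum_jD_j(q)\le8\operatorname{diam}X\sum_{q\ne0}\pi(q)\|q\|_\infty<\infty.\qquad\square$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, with value and offset calls as described in this section. Let $X$ be compact, let $\omega$ be continuously differentiable on $X=X^\circ$, and let $B\le R^2$ on $X\times X$, where $R>0$. Then the algorithm of Section 4.1 satisfies conclusions (a) and (b) of Theorem 2. If the flooding time is $\Delta$, it also satisfies (11) with the additional term*
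$$\kappa\,\tau\sqrt{\ln(3m)/k}$$
*on the right side.*

*Proof.* Condition on all the offset errors, which are independent of the remaining randomness. In stage $j$, Lemmas 5 and 6 then hold with $f^j$ and $\eta(\delta_j)$ in place of $f$ and $\eta^*$.

*Convergence.* Fix $x^*\in X^*$ and take $z_j$ from Lemma 7. With probability 1, both $\sum_j\|z_j-x^*\|$ and $\sum_j\|\delta_j\|_\infty$ are finite.

The functions $B(\cdot,x)$ are Lipschitz on $X$ with the common constant $\Lambda=2\max_X\|\nabla\omega\|_*$. So (9) gives
$$Y_{j+1,-1}(z_{j+1})\le Y_{j,T_j}(z_j)+\Lambda\|z_{j+1}-z_j\|.$$
Lemma 6(b) applies to $z_j$ in stage $j$. In Lemma 6(a) we use
$$f^j(a_j)-f^j(z_j)\ge f(a_j)-\eta^*-2\|\delta_j\|_\infty-2\epsilon_j.$$
All the new error terms are summable. By Theorem 1, $Y_{j,t}(z_j)$ converges and $\sum_j\beta_j(f(a_j)-\eta^*)<\infty$.

Since $|Y_{j,t}(z_j)-Y_{j,t}(x^*)|\le\Lambda\|z_j-x^*\|\to0$, relation (10) holds for $x^*$. The rest of the proof of Theorem 2(a) is unchanged. For part (b), Lemma 5 gives $\ell_j-\eta(\delta_j)\to0$ as before, and $\eta(\delta_j)\to\eta^*$.

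*Rate.* Let $z$ minimize $f^j$ over $X$. By Lemma 6(a) and the bound on $B$, we have $Y_{j,0}(z)\le2R^2$. Lemma 6(b) then bounds the conditional expectation of $Y_{j,T_j}(z)$ by $3R^2$. Lemmas 5 and 6(c) give
$$\mathbb E[f^j(y_j)-\eta(\delta_j)]\le29\epsilon_j.$$
Moreover,
$$f(y_j)-\eta^*\le f^j(y_j)-\eta(\delta_j)+2\|\delta_j\|_\infty.$$
By (14), the expected error of $y_j$ is at most $35\epsilon_j$. Thus (12) holds, and the count of rounds in the proof of Theorem 3 applies with the batch sizes (13). □

## 5 Lower Bounds

All examples in this section use $X=[-1,1]$ and $\omega(x)=x^2/2$. The first shows that no choice of step sizes allowed by [22, Theorem 3] gives the rate of Theorem 3.

**Proposition 1.** *Run the penalty method of [22] with fixed penalty parameters and step sizes $\gamma_t$ satisfying $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. Let the oracle be exact, let all agents start at $0$, and let $f_i(x)=\mu x$ for all $i$. Then*
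$$\limsup_{k\to\infty}\sqrt{\frac k{\ln k}}\ \sup_{0<\mu\le1}\big(f(x_k^1)-\eta^*\big)=\infty.$$

*Proof.* Let $p$ be the largest penalty parameter and put $A_k=\sum_{t<k}\gamma_t$. Iteration $t$ consists of an averaging step and a projected step of length at most $p\mu\gamma_t$. Hence $|x_k^1|\le p\mu A_k$.

For large $k$ we may take $\mu=1/(2pA_k)$. The error is then $\mu(1+x_k^1)\ge1/(4pA_k)$.

Hardy's inequality gives $\sum_k(A_k/k)^2\le4\sum_t\gamma_t^2<\infty$. Since $\sum_{k\ge2}1/(k\ln k)=\infty$, it follows that $\liminf_kA_k\sqrt{\ln k/k}=0$. □

The remaining two statements concern arbitrary randomized algorithms with estimates in $X$ and messages of any size.

**Proposition 2.** *If Assumption 1 fails, no algorithm satisfies conclusion (a) of Theorem 2 on all problems obeying Assumption 2 with $C=\nu=\sigma=1$.*

*Proof.* There are agents $l,i$ and a round $k_0$ after which no time-respecting path leads from $l$ to $i$. Let $f_l(x)=\mu x$ with $\mu=\pm1$, and let all other costs be identically $-1$. The unique solution is $-\mu$.

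Each call of agent $l$ draws $\xi\sim N(\mu,1)$ and returns $\xi x$ or $\xi$, according to its type. The estimates of agent $i$ depend on $\mu$ only through the first $k_0$ draws. Their laws for $\mu=1$ and $\mu=-1$ are therefore mutually absolutely continuous. They cannot converge to $-\mu$ with probability 1 in both cases. □

**Proposition 3.** *Let $m\ge2$, $\tau>0$ and $m'=\lfloor m/2\rfloor$. Put $\mu=\tau\sqrt{\ln(1+m'/4)/k}$, and suppose that $\mu\le2C$. For every network and every algorithm, there is a problem of the kind in Section 4, with $\nu=\sigma=0$, on which*
$$\mathbb Ef(x_k^1)-\eta^*\ge\mu/4.$$

*Proof.* Let $h_i(x)=\mu x/2$ for the first $m'$ agents and $h_i(x)=-\mu x/2$ for the next $m'$ agents. If an agent remains, let its $h_i$ be zero. One agent $l\le2m'$ has offset $c_l=\mu$, and all other offsets are zero. The offset errors are $N(0,\tau^2)$.

Then $f=h_l+\mu$ on $X$. The error of a point $x$ is $\mu(1+x)/2$ if $l$ is in the first group, and $\mu(1-x)/2$ if $l$ is in the second.

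The estimate $x_k^1$ is a randomized function of the table of the first $k$ offset replies of every agent, and this function does not depend on $l$. Let $P_+$ and $P_-$ be the laws of the table when $l$ is uniform in the first and second group, respectively. Let $P_0$ be its law when all offsets vanish.

Under $P_0$, the likelihood ratios for the different $l$ are independent, with mean 1 and variance $e^{k\mu^2/\tau^2}-1=m'/4$. Hence $dP_\pm/dP_0$ has variance $1/4$, and each of $P_\pm$ is within total variation distance $1/4$ of $P_0$. It follows that $|\mathbb E_+x_k^1-\mathbb E_-x_k^1|\le1$.

The expected errors under $P_+$ and $P_-$ therefore sum to at least $\mu/2$. Some choice of $l$ gives an expected error of at least $\mu/4$. □

## 6 Conclusion

For convex min-max problems with bounded subgradients and the independent oracles of Assumption 2, elections can replace weighted averaging. The agents then converge to a common solution without doubly stochastic weights, uniform connectivity, exact cost values, or convexity of the Bregman distance in its second argument.

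With exact values, a finite flooding time $\Delta$ and known problem constants, the convergent iterates have expected error $O((CR\sqrt\Delta+\nu R)/\sqrt k)$. On compact sets with a continuously differentiable generator, the order $1/\sqrt k$ persists when the additive constants of the costs must be sampled, and the resulting term has the optimal dependence on $m$.

We have not determined the best dependence on $\Delta$ for messages of $O(n)$ numbers. It also remains to decide whether the rate of Theorem 3 can be reached without knowing the problem constants, and whether compactness can be removed from Theorem 4.
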